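\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ev}{\mathcal{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cum}{cum}
\allowdisplaybreaks

\begin{document}
\title{Uniform Central Limit Theory under Network Dependence:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast dependence must decay for a uniform central limit theorem to hold for $\psi$-dependent data on an arbitrary network. Suppose that the dependence coefficient decays like the neighborhood size to the power $-q$, and that a bounded, possibly discontinuous, function class has bracketing dimension $d$. The uniform central limit theorem holds on every network if $d<q(q-16)$. If $d>q(q+2)$, it can fail, even for half-spaces, Gaussian marginals, bounded degrees and exponential decay. The critical exponent is therefore $\sqrt d+O(1)$. On networks of polynomial growth, the dimension plays no role. I also show that the critical number of moments for Gaussian approximation of a maximum is $n^{2q+O(1)}$, and I draw consequences for M and GMM estimation.
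\end{abstract}

\section{Introduction}

Much of the large-sample theory for data from a single network rests on the $\psi$-dependence framework of Kojevnikov, Marmer, and Song (2021, KMS). Following Doukhan and Louhichi (1999), it restricts only the covariances between functions of distant groups of nodes. KMS prove a pointwise law of large numbers and a pointwise central limit theorem. Sasaki (2025) points out that nonlinear estimation needs uniformity in the parameter. He proves a uniform law of large numbers for Lipschitz classes and applies it to smooth M and GMM estimators.

That law gives neither a rate nor a limit distribution. Regret bounds for discontinuous criteria, GMM under weak identification, and supremum-type tests rely on a uniform central limit theorem (UCLT). The two usual routes to a UCLT are of limited use here. Coupling blocks with independent copies requires more than a covariance bound. Chaining with moment inequalities, as in Andrews and Pollard (1994) and Ben Hariz (2005), requires a decay exponent that grows at least linearly with the dimension of the class.

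This paper finds the correct requirement. Let $q$ measure the decay of dependence relative to the growth of neighborhoods, and let $d$ be the bracketing dimension of the class. Let $q^*(d)$ be the infimum of the exponents that guarantee the UCLT on all networks. I prove that
\begin{equation}\label{eq:law}
\sqrt{d+1}-1\ \le\ q^*(d)\ \le\ \sqrt{d+64}+8\qquad\text{for every integer } d\ge 9 .
\end{equation}
The upper bound shows that the linear requirement is an artifact of the moment method. The lower bound shows that no fixed exponent, however large, gives the $\sqrt n$ rate for all half-space classes. This obstruction comes from the geometry of the network: under polynomial growth, $q>16$ suffices in every dimension.

Several recent papers are related. For strongly mixing time series, Dedecker, Kroll, Merlev\`ede, and Wendler (2026) show that any geometric rate gives a UCLT for classes far larger than those considered here. Theorem \ref{thm:lower} shows that this has no analogue for $\psi$-dependence on bounded-degree networks. For network data, Gao and Pouzo (2026) develop maximal inequalities, and Cao and Leung (2025) replace uniformity by a stability condition under $\beta$-mixing. Sasaki and Zheng (2026) obtain high-dimensional Gaussian approximations under functional dependence, exponential decay, polynomial growth, and a partition into clusters with small boundaries. Theorem \ref{thm:many} requires none of these conditions, although it covers only bounded moments. To my knowledge, neither bound in \eqref{eq:law} was known, even in order of magnitude.

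Section \ref{sec:setup} states the assumptions, and Section \ref{sec:main} gives the main results. Sections \ref{sec:m} and \ref{sec:gmm} treat M and GMM estimation. Section \ref{sec:summary} discusses what remains open. All proofs are in the appendix.

\section{The Setup}\label{sec:setup}

Let $\|\cdot\|$ be the Euclidean norm. For vectors and tensors, $|\cdot|_\infty$ is the largest absolute entry and $|\cdot|_1$ is the sum of the absolute entries. The space $\R^{v\times a}$ carries the metric $\sum_{l\le a}\|x_l-y_l\|$, and $\|f\|_{BL}=\|f\|_\infty+\Lip(f)$. Probabilities of nonmeasurable sets are outer probabilities. Throughout, $K\ge1$ is a constant.

\subsection{$\psi$-Dependent Processes}

For each $n$, consider an undirected network on $N_n=\{1,\dots,n\}$ with path distance $d_n$ and balls $N_n(i;s)=\{j:d_n(i,j)\le s\}$. Node $i$ carries an observation $Y_i=Y_{n,i}\in\R^v$, and $Y_A=(Y_i)_{i\in A}$. The marginal distributions may differ across $n$ and $i$. As in Sasaki (2025, Sections 4--5), the network is nonrandom and the conditioning $\sigma$-field is trivial.

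\begin{assumption}[KMS, Assumption 2.1 (a)]\label{a:psi}
There are numbers $\vartheta_{n,s}$ such that
\[
|\Cov(f(Y_A),g(Y_B))|\le K\,|A|\,|B|\,\|f\|_{BL}\|g\|_{BL}\,\vartheta_{n,s}
\]
for all bounded Lipschitz $f,g$ and all $A,B\subset N_n$ with $d_n(A,B)\ge s\ge1$.
\end{assumption}

\begin{assumption}[Decay Exponent $q$]\label{a:decay}
There is a sequence $1\le\kappa_n=n^{o(1)}$ such that, for each $n$ and $D\in[1,n]$, some integer $s=s_n(D)\ge1$ satisfies
\[
\vartheta_{n,s}\le KD^{-q},\qquad \frac1n\sum_{i}|N_n(i;s-1)|\le KD,\qquad \max_i|N_n(i;s-1)|\le\kappa_nD .
\]
\end{assumption}

In words, dependence has fallen to $D^{-q}$ once about $D$ neighbors have been passed. The two leading cases are exponential and polynomial growth:
\begin{align}
|N_n(i;s)|&\le K\Delta^s &&\text{and}\quad \vartheta_{n,s}\le K\Delta^{-qs} &&\text{for some }\Delta>1,\label{eq:exp}\\
|N_n(i;s)|&\le K(1+s)^r &&\text{and}\quad \vartheta_{n,s}\le Ks^{-qr} &&\text{for some }r>0.\label{eq:poly}
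\end{align}

\subsection{Function Classes}

Let $\F$ be a class of measurable functions from $\R^v$ to $[-1,1]$. Write
\[
\G_nf=\frac1{\sqrt n}\sum_{i\in N_n}\{f(Y_i)-Ef(Y_i)\}\qquad\text{and}\qquad \|f\|_1=\sup_{n,i}E|f(Y_{n,i})|.
\]

\begin{assumption}[Bracketing Dimension $d$]\label{a:class}
For each $\delta\in(0,1]$, the class $\F$ is covered by at most $K\delta^{-d}$ brackets $[l,u]=\{f:l\le f\le u\}$, where $-1\le l\le u\le 1$, $\|u-l\|_1\le\delta$, and $\Lip(l),\Lip(u)\le K/\delta$.
\end{assumption}

Only the brackets must be Lipschitz, as in the approach of Dehling, Durieu, and Tusche (2014). Let $\Theta\subset\R^d$ be compact. The assumption holds for $\{f(\cdot,\theta):\theta\in\Theta\}$ if $f$ is jointly Lipschitz. It holds for the indicators $1\{h(\cdot,\theta)>0\}$ if $h$ is jointly Lipschitz and the variables $h(Y_i,\theta)$ have uniformly bounded densities. With standard normal marginals, it also holds for the half-spaces
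\[
\mathcal H_d=\{y\mapsto1\{\theta^\top y>0\}:\theta\in\mathbb S^d\},
\]
where $\mathbb S^d$ is the unit sphere of $\R^{d+1}$; see Appendix \ref{app:lower}.

\section{Uniform Central Limit Theorem}\label{sec:main}

The first theorem is the main positive result.

\begin{theorem}[Uniform Central Limit Theorem]\label{thm:upper}
Let Assumptions \ref{a:psi}--\ref{a:class} hold with $q>16$.
\begin{enumerate}
\item[(i)] If $d<q(q-16)$, then $\sup_{f\in\F}|\G_nf|=O_p(1)$ and, for every $\varepsilon>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big(\sup_{f,f'\in\F:\ \|f-f'\|_1\le\delta}|\G_nf-\G_nf'|>\varepsilon\Big)=0 .
\]
If also $\Cov(\G_nf,\G_nf')\to\Sigma(f,f')$ for all $f,f'\in\F$, then $\G_n$ converges weakly in $\ell^\infty(\F)$ to a tight centered Gaussian process with covariance $\Sigma$.
\item[(ii)] If $d\ge q(q-16)$, then $\sup_{f\in\F}|\G_nf|=O_p(n^\gamma)$ for every $\gamma>\frac1q-\frac{q-16}d$.
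\item[(iii)] Under \eqref{eq:poly}, the conclusions of (i) hold for every $d$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are both optimal up to a bounded shift of $q$.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $q\ge2$, let $d>q(q+2)$ be an integer, and let $0<\gamma<\frac1{q+2}-\frac qd$. There are bounded-degree networks and an array with $Y_{n,i}\sim N(0,I_{d+1})$ such that Assumptions \ref{a:psi}--\ref{a:class} and \eqref{eq:exp} hold with $\F=\mathcal H_d$, but
\[
P\Big(\sup_{f\in\mathcal H_d}\G_nf\ge n^\gamma\Big)\to1 .
\]
The finite-dimensional distributions of $\G_n$ have the same limits as under independent sampling. Moreover, Assumption \ref{a:psi} holds for all bounded measurable functions, with $\|\cdot\|_\infty$ in place of $\|\cdot\|_{BL}$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} give \eqref{eq:law}. An informal calculation explains the square. Choose one of about $\delta^{-d}$ slabs of mass $\delta$ at random, and shift slightly more than $n^{-1/2}$ of probability within it. Detecting the shift takes about $n\delta$ nodes. On a good expander, any two sets of that size are so close that Assumption \ref{a:psi} bounds their covariances only by $(n\delta)^2\delta^q$. This bound is vacuous when $\delta\ge n^{-2/(q+2)}$. Smaller sets cannot locate the slab, and their covariances are of order $\delta^{d/2}$. This is permitted at every distance when $\delta\le n^{-2q/d}$. There is room between these two bounds on $\delta$ exactly when $d>q(q+2)$.

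The difficult direction is to show that no other form of dependence does substantially more harm. The main step is the following result, in which $v$, $p$ and the functions may depend on $n$.

\begin{theorem}[Many Moments]\label{thm:many}
Let Assumptions \ref{a:psi}--\ref{a:decay} hold with $q>16$. Let $g_1,\dots,g_p$ satisfy $\|g_j\|_\infty\le1$ and $\Lip(g_j)\le n^{3/q}$. Let $Z$ be centered Gaussian with the same covariance as $(\G_ng_j)_{j\le p}$.
\begin{enumerate}
\item[(i)] If $vp\le n^{2q-32}$, then for every $1$-Lipschitz $h:\R\to\R$,
\[
\Big|Eh\Big(\max_{j\le p}\G_ng_j\Big)-Eh\Big(\max_{j\le p}Z_j\Big)\Big|\le Cn^{-1/(3q^2)},
\]
where $C$ depends only on $K$, $q$ and the sequence $(\kappa_n)$.
\item[(ii)] For every $\nu>2q$, there is an example with fixed $v$ and $p\le n^\nu$ in which $\max_jZ_j=O_p(\sqrt{\log n})$, while $P(\max_j\G_ng_j\ge n^\gamma)\to1$ for some $\gamma>0$.
\end{enumerate}
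\end{theorem}

The proofs of the upper bounds do not apply a union bound to tail estimates for individual functions. They rest on two observations. First, if a random vector can be recovered approximately from each of two distant node sets, then all its partial maxima are concentrated. Its overall maximum then exceeds a typical coordinate by only a logarithmic factor. Second, the polynomials that arise in Stein's method can be recovered in this way on any network. This allows a Stein expansion over neighborhoods with $n^{1-14/q}$ nodes, whereas term-by-term bounds stop at $\sqrt n$ nodes. The larger neighborhoods produce the sharp leading term $2q$.

\section{M Estimation}\label{sec:m}

Consider the criterion $Q_n(\theta)=n^{-1}\sum_if(Y_i,\theta)+\zeta_n(\theta)$, where $\zeta_n$ is a bounded nonrandom term such as a cost or a penalty. Let $\hat\theta_M$ maximize $Q_n$ over $\Theta$ up to an error of $1/n$. With $\bar Q_n=EQ_n$, its regret is
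\[
\mathrm{Reg}_n=\sup_{\theta\in\Theta}\bar Q_n(\theta)-\bar Q_n(\hat\theta_M).
\]
Maximum score estimation and empirical welfare maximization over linear rules have this form.

\begin{corollary}[Regret of the M Estimator]\label{cor:m}
(i) If $\{f(\cdot,\theta):\theta\in\Theta\}$ satisfies the conditions of Theorem \ref{thm:upper} (i) or (iii), then $\mathrm{Reg}_n=O_p(n^{-1/2})$.
(ii) In the example of Theorem \ref{thm:lower}, with $f(y,\theta)=1\{\theta^\top y>0\}$ and a suitable linear $\zeta_n$, one has $\liminf_nP(\mathrm{Reg}_n\ge n^{-1/2+\gamma})\ge1/2$.
\end{corollary}

The square-root law therefore also determines when the classical regret bound is valid.

\section{GMM Estimation}\label{sec:gmm}

Now let $f(y,\theta)$ be a vector of moment functions on a compact set $\Theta$, with sample mean $\bar f_n(\theta)$. Let $W_n$ converge in probability to a positive definite matrix $W$. Let $\hat\theta_{GMM}$ minimize $\bar f_n(\theta)^\top W_n\bar f_n(\theta)$ up to $o_p(1/n)$.

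\subsection{Limit Distribution of the GMM Estimator}

\begin{assumption}\label{a:gmm}
The coordinates of $f(\cdot,\theta)$, $\theta\in\Theta$, form a class that satisfies the conditions of Theorem \ref{thm:upper} (i) or (iii), with convergent covariances. Each coordinate is $\|\cdot\|_1$-continuous in $\theta$.
\end{assumption}

Let $\G(\theta)$ be the limit of $\G_nf(\cdot,\theta)$. The sample moments need not be continuous in $\theta$. Part (i) below extends the weak-identification limit of Stock and Wright (2000) to network data.

\begin{corollary}[Limit Distribution of the GMM Estimator]\label{cor:gmm}
Let Assumption \ref{a:gmm} hold.
\begin{enumerate}
\item[(i)] Suppose that $\sqrt nE\bar f_n$ converges uniformly to a continuous function $m$, and that $(\G+m)^\top W(\G+m)$ almost surely has a unique minimizer $\theta^*$. Then $\hat\theta_{GMM}\stackrel d\to\theta^*$.
\item[(ii)] Suppose that $E\bar f_n$ does not depend on $n$, vanishes only at an interior point $\theta_0$, and has a derivative $\Lambda$ of full column rank there. Then
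$\sqrt n(\hat\theta_{GMM}-\theta_0)\stackrel d\to-(\Lambda^\top W\Lambda)^{-1}\Lambda^\top W\G(\theta_0)$.
\end{enumerate}
\end{corollary}

I make no claim of sharpness for part (ii), which needs only local equicontinuity.

\subsection{Guide in Practice}

Suppose that neighborhoods grow by a factor $\Delta$ per step and that dependence shrinks by a factor $\varrho$ per step. Then $q=\log(1/\varrho)/\log\Delta$, and the number of parameters should be compared with $q(q-16)$. The covariance kernel of the limit can be estimated by a truncated version of the network HAC estimator of KMS,
\[
\hat\Sigma_n(f,f')=\frac1n\sum_{i,i':\ d_n(i,i')<s_n(D_n)}\{f(Y_i)-\bar f\}\{f'(Y_{i'})-\bar f'\},
\]
where bars denote sample means. This step is valid in every dimension.

\begin{proposition}\label{prop:hac}
Let Assumptions \ref{a:psi}--\ref{a:class} hold with $q>16$, and let $Y_{n,1},\dots,Y_{n,n}$ be identically distributed. If $D_n\to\infty$ and $D_n\le n^{2/q}$, then $\sup_{f,f'\in\F}|\hat\Sigma_n(f,f')-\Cov(\G_nf,\G_nf')|\stackrel p\to0$.
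\end{proposition}

\section{Summary and Discussions}\label{sec:summary}

Under the covariance condition of KMS, a decay exponent $q$ supports uniform Gaussian limits for classes of dimension up to $q^2+O(q)$. Beyond that dimension, further structure is needed. Polynomial growth of the network is one structure that suffices.

The results have three limitations. The bounds in \eqref{eq:law} differ by a bounded amount, and I do not determine the exact threshold. The constant $16$ is not optimized, so moment methods may give better sufficient conditions when $d$ is small. Finally, the functions are assumed to be bounded.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}\small
\item Andrews, D. W. K. and D. Pollard (1994). An introduction to functional central limit theorems for dependent stochastic processes. \emph{International Statistical Review} 62, 119--132.
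\item Barbour, A. D. (1990). Stein's method for diffusion approximations. \emph{Probability Theory and Related Fields} 84, 297--322.
\item Ben Hariz, S. (2005). Uniform CLT for empirical process. \emph{Stochastic Processes and Their Applications} 115, 339--358.
\item Bradley, R. C. (1983). Approximation theorems for strongly mixing random variables. \emph{Michigan Mathematical Journal} 30, 69--81.
\item Cao, J. and M. P. Leung (2025). Neighborhood stability in double/debiased machine learning with dependent data. arXiv:2511.10995.
\item Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} 41, 2786--2819.
\item Dedecker, J., M. Kroll, F. Merlev\`ede, and M. Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item Dehling, H., O. Durieu, and M. Tusche (2014). Approximating class approach for empirical processes of dependent sequences indexed by functions. \emph{Bernoulli} 20, 1372--1403.
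\item Diakonikolas, I., D. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proceedings of FOCS}, 73--84.
\item Doukhan, P. and S. Louhichi (1999). A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Processes and Their Applications} 84, 313--342.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.
\item Gao and Pouzo (2026). Working paper on maximal inequalities for graph-dependent empirical processes, as described in Sasaki and Zheng (2026).
\item Hoory, S., N. Linial, and A. Wigderson (2006). Expander graphs and their applications. \emph{Bulletin of the AMS} 43, 439--561.
\item Indyk, P. (2001). On approximate nearest neighbors under $\ell_\infty$ norm. \emph{Journal of Computer and System Sciences} 63, 627--638.
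\item Kojevnikov, D., V. Marmer, and K. Song (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.
\item Linial, N. and M. Saks (1993). Low diameter graph decompositions. \emph{Combinatorica} 13, 441--454.
\item Newey, W. and D. McFadden (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.
\item Sasaki, Y. (2025). GMM and M estimation under network dependence. arXiv:2503.00290.
\item Sasaki, Y. and B. Zheng (2026). Inference for high-dimensional network data. arXiv:2608.26522.
\item Stock, J. H. and J. H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\appendix
\section*{Appendix}

Appendices \ref{app:aux} and \ref{app:star} develop the tools. Appendices \ref{app:many} and \ref{app:upper} prove the upper bounds, and Appendix \ref{app:lower} proves the lower bounds. Appendix \ref{app:cor} treats the applications.

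I write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le n^{o(1)}b$, uniformly over the nodes and functions involved. ``Polynomially many'' means at most $n^\nu$ for a fixed $\nu$. The sample size is taken large wherever needed.

\section{Proofs}

In Appendices \ref{app:aux}--\ref{app:upper}, Assumptions \ref{a:psi}--\ref{a:decay} hold with $q>16$. Put
\[
\ell=n^{3/q},\qquad V_D(i)=N_n(i;s_n(D)-1),\qquad \bar D=\kappa_nD .
\]
Call $g$ \emph{admissible} if $\|g\|_\infty\le1$ and $\Lip(g)\le\ell$. Call $A$ and $B$ \emph{$D$-separated} if $d_n(A,B)\ge s_n(D)$. For such sets,
\begin{equation}\label{eq:cov}
|\Cov(f(Y_A),g(Y_B))|\le K^2|A||B|\,\|f\|_{BL}\|g\|_{BL}D^{-q}.
\end{equation}
Given admissible $g_1,g_2,\dots$, write $X^l_i=g_l(Y_i)-Eg_l(Y_i)$.

\subsection{Auxiliary Lemmas}\label{app:aux}

The first lemma uses standard counting arguments.

\begin{lemma}\label{lem:mom}
(a) If $\|g\|_\infty\lesssim1$, $\Lip(g)\lesssim1/\delta$ and $\|g\|_1\lesssim\delta\le1$, then $n^{-1}\sum_{i,i'}|\Cov(g(Y_i),g(Y_{i'}))|\lesssim\delta^{1/2}$.

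(b) For $2\le k\le q$, $\ \max_{i_1}\sum_{i_2,\dots,i_k}|\cum(X^1_{i_1},\dots,X^k_{i_k})|\lessapprox\ell^2$.
\end{lemma}

\begin{proof}
Let $D$ range over the powers of two in $[1,n]$.

(a) Every covariance is $O(\delta)$. For a $D$-separated pair it is also $O(\delta^{-2}D^{-q})$, and hence $O(\delta^{1/2}D^{-q/6})$. Classify pairs by the least $D$ with $i'\in V_D(i)$. Class $D$ has at most $KnD$ pairs, which are $D/2$-separated when $D\ge2$. The unclassified pairs are $D$-separated for some $D>n/2$. Summing proves the claim.

(b) Suppose that a tuple splits into two nonempty $D$-separated groups. Making the groups independent annihilates the cumulant. By \eqref{eq:cov}, it changes each mixed moment by $O(\ell^2D^{-q})$. The cumulant is therefore $O(\ell^2D^{-q})$. A tuple with no such split is connected under the relation $i'\in V_D(i)$, and there are $O(\bar D^{k-1})$ of these for a given $i_1$. Classifying tuples as in (a) gives a total of order $\sum_D\bar D^{k-1}\ell^2D^{-q}+n^{k-1}\ell^2n^{-q}\lessapprox\ell^2$.
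\end{proof}

Say that a random vector $Z\in\R^p$ is \emph{read from $A$ on the event $\Ev$, with precision $t$ and margin $h\in(0,1]$}, if there is a nonrandom map $\Phi$ such that, on $\Ev$, $|\Phi(y)-Z|_\infty\le t$ for all $y$ within distance $h$ of $Y_A$. The next lemma is similar in spirit to concentration on expanders and to the separator argument of Indyk (2001).

\begin{lemma}\label{lem:read}
Let $Z\in\R^p$ be read on $\Ev$ from each of two $D$-separated sets $A$ and $B$, with precision $t$ and margins $h_A$ and $h_B$. Suppose that $P(|Z_j|>t)\le1/2$ for all $j$, and that
\[
\beta:=2P(\Ev^c)+4K^2\frac{|A||B|}{h_Ah_B}D^{-q}\le\frac18 .
\]
Then $P\big(|Z|_\infty>(5+4\lceil\log_2p\rceil)t\big)\le2\beta$.
\end{lemma}

\begin{proof}
Fix a nonempty $I\subset\{1,\dots,p\}$ and $c\in\R$, and let $M_I=\max_{j\in I}|Z_j|$. Put $\Ev_1=\Ev\cap\{M_I\le c\}$ and $\Ev_2=\Ev\cap\{M_I>c+4t\}$. Let $Y_A(\Ev_1)$ and $Y_B(\Ev_2)$ be the sets of values taken on these events, and define
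\[
f(y)=\{1-\mathrm{dist}(y,Y_A(\Ev_1))/h_A\}_+,\qquad g(y)=\{1-\mathrm{dist}(y,Y_B(\Ev_2))/h_B\}_+ .
\]
If $f(Y_A)>0$ at an outcome in $\Ev$, then $\Phi(Y_A)$ is within $t$ both of $Z$ and of a value that $Z$ takes on $\Ev_1$. Hence $M_I\le c+2t$. Likewise, $g(Y_B)>0$ forces $M_I>c+2t$ on $\Ev$. Thus $f(Y_A)g(Y_B)=0$ on $\Ev$, and
\[
P(\Ev_1)P(\Ev_2)\le Ef(Y_A)\,Eg(Y_B)\le P(\Ev^c)+|\Cov(f(Y_A),g(Y_B))| .
\]
By \eqref{eq:cov}, $P(M_I\le c)P(M_I>c+4t)\le\beta$. Consequently,
\begin{equation}\label{eq:boost}
P(M_I>c)\le\tfrac12\quad\Longrightarrow\quad P(M_I>c+4t)\le2\beta\le\tfrac14 .
\end{equation}
Splitting $I$ into halves and using induction gives $P(M_I>(1+4k)t)\le1/2$ whenever $|I|\le2^k$. One more use of \eqref{eq:boost} completes the proof.
\end{proof}

I next construct two separated samples on an arbitrary network. Fix $D$ and let $\pi=1/(2\bar D)$. Let $(\eta_u)_{u\in N_n}$ be i.i.d.\ Bernoulli$(\pi)$ and independent of the data. Define two designs:
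\[
\begin{array}{llll}
A=\{i:\eta_i=1\}, & \K(i)=\{i\}, & \chi_u=\eta_u/\pi, & \bar w=1/\pi;\\[3pt]
B=\{i:\eta_u=0\text{ for all }u\in V_D(i)\}, & \K(i)=V_D(i), & \chi_u=(1-\eta_u)/(1-\pi), & \bar w=2 .
\end{array}
\]
The sets $A$ and $B$ are $D$-separated. In either design, give a tuple $\mathbf i=(i_1,\dots,i_k)$ the Horvitz--Thompson weight
\[
w(\mathbf i)=\prod_{u\in\K(\mathbf i)}\chi_u,\qquad\text{where }\K(\mathbf i)=\K(i_1)\cup\dots\cup\K(i_k).
\]
Then $E_\eta w(\mathbf i)=1$, and $w(\mathbf i)=0$ unless all the $i_l$ lie in the sample. Since $(1-\pi)^{\bar D}\ge1/2$, also $w(\mathbf i)\le\bar w^k$.

\begin{lemma}\label{lem:design}
Let $Z$ be a function of the data with $P(|Z_j|>t)\le1/2$ for all $j$, and let $h\in(0,1]$. For each design, let $\Phi_\eta$ be a map of the sampled observations. Suppose that, with joint probability at least $1-\alpha$, both maps satisfy $|\Phi_\eta(y)-Z|_\infty\le t$ for all $y$ within $h/\bar w$ of the sampled observations. Then Lemma \ref{lem:read} applies with $\beta\lesssim\alpha+n^2h^{-2}D^{-q}$, provided this quantity is small enough.
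\end{lemma}

\begin{proof}
By Markov's inequality, some value of $\eta$ has $|A|\le3\pi n$ and conditional failure probability at most $3\alpha$. Fix that value. With $h_A=\pi h$ and $h_B=h/2$, one has $|A||B|/(h_Ah_B)\le6n^2/h^2$.
\end{proof}

The last lemma decouples $p$ functions at the cost of a factor $\sqrt p$. An analogous square root appears in Bradley's (1983) coupling under strong mixing. The additional issue here is the Lipschitz constant.

\begin{lemma}\label{lem:sqrt}
Let $g_1,\dots,g_p$ be admissible, with $vp\le n^{2q}$, and let $B$ be $D$-separated from $\{i\}$. Let $\Psi:\R^{v\times|B|}\to\R^p$ be bounded by one and $1$-Lipschitz in the norm $|\cdot|_1$. Then
\[
\Big|\sum_j\Cov(g_j(Y_i),\Psi_j(Y_B))\Big|\lesssim n\ell\sqrt{vp}\,(\log n)D^{-q}.
\]
\end{lemma}

\begin{proof}
Let $\sigma_j$ be independent random signs and $G=\sum_j\sigma_jg_j$. The sum equals $E_\sigma\Cov(G(Y_i),\sigma^\top\Psi(Y_B))$, and $\|\sigma^\top\Psi\|_{BL}\le2$. Put $\tau=\sqrt{vp}\log n$. Let $G^\tau$ be $G$ clipped to $[-\tau,\tau]$, and define
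\[
\tilde G(y)=\inf_z\{G^\tau(z)+\tau\ell\|z-y\|\}.
\]
Then $\|\tilde G\|_{BL}\le2\tau\ell$. By \eqref{eq:cov}, it suffices to show that $\sup_yE_\sigma|G(y)-\tilde G(y)|\lesssim n^{-q}$.

Fix $y$. The ball of radius $2$ about $y$ has an $n^{-10q}$-net with $\exp(O(v\log n))$ points. By Hoeffding's inequality, each of the bounds $|G(y)|\le\tau$ and $|G(z)-G(y)|\le\tau\ell\|z-y\|$ fails with probability at most $2\exp(-v(\log n)^2/2)$. So, outside probability $O(n^{-10q})$, they hold at all net points $z$. Since $\Lip(G)\le p\ell$, the second bound then holds on the whole ball up to an error $e=(p+\tau)\ell n^{-10q}$. Points outside the ball contribute values of at least $\tau\ge G(y)$ to the infimum. Hence $G(y)-e\le\tilde G(y)\le G(y)$. On the exceptional event, $|G-\tilde G|\le p+\tau$. The claim follows.
\end{proof}

\subsection{A Maximal Inequality for Polynomials}\label{app:star}

Let $H\ge1$ and $U\subset N_n$. Let $\mathcal R\subset U\times N_n$ be a relation with at most $H$ elements in each row and each column. A \emph{star form} of degree $k\ge1$, width $H$ and base $U$ is a sum
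\[
T=\sum_{\mathbf i\in N_n^k}a(\mathbf i)X^1_{i_1}\cdots X^k_{i_k},
\]
where the coefficients are nonrandom, $|a|\le1$, and $a(\mathbf i)=0$ unless $i_1\in U$ and $(i_1,i_l)\in\mathcal R$ for all $l\ge2$. Its \emph{size} is $b(T)=(|U|H^{k-1})^{1/2}$. It is \emph{local} if $|U|\le H$. A constant in $[-1,1]$ counts as a local form of degree zero, with size equal to its absolute value.

The \emph{slice} $T_{l,i}$ is obtained by fixing $i_l=i$ and deleting the factor $X^l_i$. It is a local star form of degree $k-1$. Indeed, if $l\ge2$, take the base $\{i_1:(i_1,i)\in\mathcal R\}$. If $l=1<k$, take as base the row $\mathcal R(i)$, with the relation $\mathcal R(i)\times\mathcal R(i)$. Counting the elements of $\mathcal R$ (or of $U$, if $k=1$) gives
\begin{equation}\label{eq:slice}
\sum_ib(T_{l,i})^2\le b(T)^2\qquad\text{for each }l .
\end{equation}

\begin{lemma}\label{lem:star}
Let $1\le k\le q/2$.

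(a) A star form of degree $k$ satisfies $\Var(T)\lessapprox\ell^{2k}b(T)^2$ and $|ET|\lessapprox\ell^{2j}|U|H^{j-1}$, where $j=\lfloor k/2\rfloor$. In particular, $|ET|\lessapprox\ell^kb(T)$ if $T$ is local.

(b) Fix $\varepsilon>0$ and a collection of polynomially many star forms of degree $k$, each with its own coefficients and admissible functions. With probability $1-O(n^{-5/8})$, all of them satisfy
\[
|T-ET|\le n^\varepsilon\ell^kb(T).
\]
\end{lemma}

\begin{proof}
(a) Expand the covariance of two monomials of $T$ in joint cumulants. A partition of the $2k$ positions contributes only if it has no singleton and some block meets both monomials. Such a partition has at most $k$ blocks, and the constraints $(i_1,i_l)\in\mathcal R$ in the two monomials connect all the blocks. Take a spanning tree of the blocks, rooted at the block containing the first position. There are $|U|$ choices for the index in that position. Each further block has an index with at most $H$ choices, given its parent block. By Lemma \ref{lem:mom}(b), summing over the other indices of a block costs a factor $\lessapprox\ell^2$. The total is $\lessapprox|U|H^{k-1}\ell^{2k}$. The mean is zero if $k=1$. Otherwise it is bounded in the same way, with at most $j$ blocks.

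(b) Use the two designs with $D=\ell$. In either design, let $\hat T=\sum_{\mathbf i}a(\mathbf i)w(\mathbf i)X^1_{i_1}\cdots X^k_{i_k}$, so that $E_\eta\hat T=T$. Let $\|\cdot\|_{\eta,m}$ be the $L^m$ norm in $\eta$, with the data fixed. I prove (b) by induction on $k$, together with the following claim: for each fixed $m\ge2$, with probability $1-O(n^{-5/8})$, all forms in the collection satisfy
\begin{equation}\label{eq:HT}
\|\hat T-T\|_{\eta,m}\le n^\varepsilon\ell^kb(T)\quad\text{in both designs.}
\end{equation}
Both statements are trivial in degree zero. For the induction step, one may assume that $m$ is large and that $b(T)>0$.

Let $T^u_{l,i}$ be the slice $T_{l,i}$ with its coefficients set to zero unless $u\notin\K(i_{l'})$ for all $l'<l$. Its size is at most $b(T_{l,i})$. These forms and all iterated slices of the given forms are local, have degree below $k$, and are polynomially many. By (a) and the induction hypothesis, there is an event $\Ev'$ of probability $1-O(n^{-5/8})$ on which each such form $T'$ satisfies
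\begin{equation}\label{eq:IH}
\|\hat T'\|_{\eta,m}\lesssim n^{\varepsilon/4}\ell^{k-1}b(T').
\end{equation}
Fix data in $\Ev'$.

\emph{Step 1: sampling error.} The estimator $\hat T$ is affine in each $\chi_u$. Sorting tuples by the first position $l$ with $u\in\K(i_l)$ gives
\[
\frac{\partial\hat T}{\partial\chi_u}=\sum_{l=1}^k\ \sum_{i:\,u\in\K(i)}X^l_i\Big(\prod_{u'\in\K(i)\setminus\{u\}}\chi_{u'}\Big)\,E_\eta\big[\hat T^u_{l,i}\,\big|\,\eta_{u'},\ u'\notin\K(i)\big].
\]
The product in parentheses is at most $2$. The Doob martingale of $\hat T$ has differences $(\chi_u-1)E_\eta[\partial\hat T/\partial\chi_u\mid\eta_1,\dots,\eta_{u-1}]$. The inequalities of Burkholder, Minkowski and Jensen, with \eqref{eq:IH}, yield
\[
\|\hat T-T\|_{\eta,m}^2\lesssim n^{\varepsilon/2}\ell^{2k-2}\sum_l\sum_u\|\chi_u-1\|_\infty^2\Big(\sum_{i:\,u\in\K(i)}b(T_{l,i})\Big)^2 .
\]
In design $A$, the inner sum has one term and $|\chi_u-1|\le2\bar D$. In design $B$, $|\chi_u-1|\le1$, each $u$ is paired with at most $\bar D$ indices $i$, and each $i$ with at most $\bar D$ indices $u$. By Cauchy--Schwarz and \eqref{eq:slice}, the sum over $l$ and $u$ is $O(\bar D^2b(T)^2)$ in both designs. Since $\bar D=\kappa_n\ell$,
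\begin{equation}\label{eq:HT2}
\|\hat T-T\|_{\eta,m}\lesssim n^{\varepsilon/3}\ell^kb(T),
\end{equation}
which proves \eqref{eq:HT}.

\emph{Step 2: stability.} Move the sampled observations by a total distance of at most $1/(\ell\bar w)$. Then $X^l$ changes by a vector $e^l$ with $|e^l|_1\le1/\bar w$. For a nonempty set $I$ of positions, let $T_{I,\mathbf i_I}$ be the iterated slice with those positions fixed at $\mathbf i_I$. By multilinearity, $\hat T$ changes by
\[
\sum_{I\ne\emptyset}\sum_{\mathbf i_I}\Big(\prod_{l\in I}e^l_{i_l}\Big)\,w(\mathbf i_I)\,E_\eta\big[\hat T_{I,\mathbf i_I}\,\big|\,\eta_u,\ u\notin\K(\mathbf i_I)\big].
\]
Since $w(\mathbf i_I)\le\bar w^{|I|}$, the change is at most $2^k$ times the largest absolute value of these conditional expectations. They do not depend on the perturbation, and there are polynomially many of them. By \eqref{eq:slice} and \eqref{eq:IH}, each has $L^m$ norm $O(n^{\varepsilon/4}\ell^{k-1}b(T))$.

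\emph{Step 3: conclusion.} Let $Z$ have coordinates $(T-ET)/(\ell^kb(T))$. Let $\Phi_\eta$ have coordinates $(\hat T-ET)/(\ell^kb(T))$, viewed as functions of the sampled observations. For large $m$, apply Markov's inequality and a union bound in $\eta$ to \eqref{eq:HT2} and to the terms in Step 2. This verifies the condition on $\Phi_\eta$ in Lemma \ref{lem:design}, with $t=n^{\varepsilon/2}$, $h=1/\ell$ and $\alpha\le P(\Ev'^c)+1/n$. By (a) and Chebyshev's inequality, $P(|Z_j|>t)\le1/2$. Finally, $n^2h^{-2}D^{-q}=n^{-1+6/q}\le n^{-5/8}$. Hence $|Z|_\infty\lesssim n^{\varepsilon/2}\log n$ with probability $1-O(n^{-5/8})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:many} (i)}\label{app:many}

\begin{proof}
Let $X_i=(X^j_i)_{j\le p}$, $S=n^{-1/2}\sum_iX_i$, $\Sigma=\Var(S)$ and $R=\lfloor q/2\rfloor$. I first show that every smooth $F:\R^p\to\R$ satisfies
\begin{equation}\label{eq:smooth}
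|EF(S)-EF(Z)|\lesssim n^{-1/(2q)}\max_{1\le k\le R+1}\sup_x|\nabla^kF(x)|_1 .
\end{equation}
Normalize the maximum to one. Following the generator form of Stein's method (Barbour, 1990), put
\[
\varphi(x)=-\int_0^\infty\big\{EF(e^{-t}x+\sqrt{1-e^{-2t}}\,Z)-EF(Z)\big\}\,dt .
\]
Then $|\nabla^k\varphi|_1\le1$ for $1\le k\le R+1$, and Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
F(x)-EF(Z)=\langle\Sigma,\nabla^2\varphi(x)\rangle-\langle x,\nabla\varphi(x)\rangle .
\end{equation}
Take $D=n^{1-14/q}$ and define
\[
\tau_i=\frac1{\sqrt n}\sum_{i'\in V_D(i)}X_{i'},\qquad \Xi=\frac1{\sqrt n}\sum_i\langle X_i,\nabla\varphi(S)-\nabla\varphi(S-\tau_i)\rangle .
\]
The vector $\nabla\varphi(S-\tau_i)$ is a function of the observations outside $V_D(i)$, with Lipschitz constant at most $\ell/\sqrt n\le1$ in $|\cdot|_1$. Lemma \ref{lem:sqrt} gives
\begin{equation}\label{eq:decouple}
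|E\langle S,\nabla\varphi(S)\rangle-E\Xi|\lessapprox n^{3/2}\,\ell\,n^{q-16}\,n^{14-q}=n^{-1/2+3/q}.
\end{equation}
This is the only step that needs the exponent $2q-32$.

Put $U_k=n^{-1/2}\sum_iX_i\otimes\tau_i^{\otimes(k-1)}$. Taylor expansion about $S$ gives
\[
\Xi=\sum_{k=2}^R\frac{(-1)^k}{(k-1)!}\langle\nabla^k\varphi(S),U_k\rangle+O\big(\sqrt n\max_i|\tau_i|_\infty^R\big).
\]
The entries of $\sqrt n\,\tau_i$ are star forms of degree one with base $V_D(i)$. The entries of $n^{k/2}U_k$ are star forms of degree $k$, width $\bar D$ and base $N_n$. There are polynomially many entries. Fix a small $\varepsilon>0$. By Lemma \ref{lem:star}(b), with probability $1-O(n^{-5/8})$,
\[
\max_i|\tau_i|_\infty\le n^{\varepsilon-4/q},\qquad |U_k-EU_k|_\infty\le n^\varepsilon\ell^k(D/n)^{(k-1)/2}=n^{\varepsilon+(7-4k)/q}\le n^{\varepsilon-1/q}
\]
for $2\le k\le R$. For $k\ge3$ and $j=\lfloor k/2\rfloor$, Lemma \ref{lem:star}(a) gives
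\[
|EU_k|_\infty\lessapprox n^{j-k/2+(14-8j)/q}\le n^{-2/q}.
\]
By \eqref{eq:cov}, $|EU_2-\Sigma|_\infty\lesssim n\ell^2D^{-q}\le n^{-1/2}$. On the same event the Taylor remainder is $O(1/n)$, because $4R/q>7/4$. Thus $|\Xi-\langle\Sigma,\nabla^2\varphi(S)\rangle|\lesssim n^{\varepsilon-1/q}$ there. Elsewhere this difference is $O(\sqrt n)$, since $|\Xi|\le4\sqrt n$ and $|\Sigma|_\infty\lessapprox\ell^2$. Its expectation is therefore $O(n^{\varepsilon-1/q}+n^{-1/8})$. Together with \eqref{eq:stein} and \eqref{eq:decouple}, this proves \eqref{eq:smooth}.

As in Chernozhukov, Chetverikov, and Kato (2013), let $F_\lambda(x)=\lambda^{-1}\log\sum_je^{\lambda x_j}$, which is within $(\log p)/\lambda$ of $\max_jx_j$. Its $k$th derivative is $\lambda^{k-1}$ times the $k$th cumulant tensor of a random standard basis vector, so $|\nabla^kF_\lambda|_1\lesssim\lambda^{k-1}$. Let $h_\lambda$ be $h$ mollified at scale $1/\lambda$. The chain rule gives $|\nabla^k(h_\lambda\circ F_\lambda)|_1\lesssim\lambda^{k-1}$. By \eqref{eq:smooth}, the difference in the theorem is $O(\lambda^Rn^{-1/(2q)}+\lambda^{-1}\log n)$. Take $\lambda=n^{1/(2q^2)}$.
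\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Fix $x\in(0,3/q)$. Put $\delta_k=2^{-k}$ and $k_n=\lceil x\log_2n\rceil$. The brackets of \emph{level} $k$ are those of Assumption \ref{a:class} with $\delta=\delta_k$ that meet $\F$. Give each bracket of level $k\ge1$ a parent of level $k-1$ with which it shares a member of $\F$. The difference of their lower endpoints is a \emph{link} of level $k$. There are at most $K\delta_k^{-d}$ such links. Each has $\|g\|_\infty\le2$, $\Lip(g)\lesssim1/\delta_k$ and $\|g\|_1\le3\delta_k$.

For $f\in\F$, choose a bracket of level $k_n$ containing $f$. For $k\le k_n$, let $l_kf$ be the lower endpoint of its ancestor of level $k$. Then $\|f-l_kf\|_1\le4\delta_k$.

\emph{Step 1: coarse scales.} Let $k\le k_n$. Consider $p\lesssim\delta_k^{-2d}$ functions with $\|g\|_\infty\le2$, $\Lip(g)\lesssim1/\delta_k$ and $\|g\|_1\lesssim\delta_k$. Apply Theorem \ref{thm:many} (i) to the admissible functions $\pm g/2$. With Lemma \ref{lem:mom}(a) and the Gaussian maximal inequality, it gives
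\begin{equation}\label{eq:coarse}
E\max_g|\G_ng|\lesssim\delta_k^{1/4}\sqrt{k+1}+n^{-1/(3q^2)}\qquad\text{provided that }2vp\le n^{2q-32}.
\end{equation}
If $xd<2q-32$, this applies to the links of every level up to $k_n$. Summing over levels shows that $\sup_f|\G_nl_{k_n}f|=O_p(1)$ and that, for every $\varepsilon>0$,
\begin{equation}\label{eq:chain}
\lim_{k\to\infty}\limsup_nP\Big(\sup_f|\G_n(l_{k_n}f-l_kf)|>\varepsilon\Big)=0 .
\end{equation}

\emph{Step 2: fine scales.} I show that, for every $d$ and every small $\varepsilon>0$,
\begin{equation}\label{eq:fine}
\sup_f|\G_n(f-l_{k_n}f)|=O_p\big(n^{1/q-x/2+\varepsilon}+1/\log n\big).
\end{equation}
Write $\delta=\delta_{k_n}$. By Lemma \ref{lem:star}(b) in degree one, with probability tending to one all brackets of level $k_n$ satisfy
\begin{equation}\label{eq:width}
\sum_i(u-l)(Y_i)\le n\delta+2n^\varepsilon\ell\sqrt n\le2n\delta .
\end{equation}
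Let $[l,u]$ be the bracket chosen for $f$, and let $[l',u']$ be a bracket of size $1/(\sqrt n\log n)$ containing $f$. Put $g_-=\max(l,l')-l$ and $g_+=\min(u,u')-l$. Then $0\le g_-\le f-l\le g_+\le u-l$, and
\[
|\G_n(f-l)|\le\max\{|\G_ng_-|,|\G_ng_+|\}+1/\log n .
\]
There are polynomially many such functions $g$, and each has $\Lip(g)\lesssim\sqrt n\log n$.

Use the two designs with $D=n^{2/q+\varepsilon}$. Let $Z_g=\G_ng$ and $\Phi_{\eta,g}(y)=n^{-1/2}\sum_i\{w(i)g(y_i)-Eg(Y_i)\}$. Fix data satisfying \eqref{eq:width}. The sum $\sum_iw(i)g(Y_i)$ has $\eta$-mean $\sum_ig(Y_i)$. Changing $\eta_u$ alters it by at most $c_u$, where $c_u=2\bar Dg(Y_u)$ in design $A$ and $c_u=2\sum_{i\in V_D(u)}g(Y_i)$ in design $B$. In both designs, $\max_uc_u\le4\bar D$ and $\sum_uc_u\le4\bar Dn\delta$. Its Doob martingale thus has increments at most $4\bar D$ and predictable variance at most $\pi\sum_uc_u^2\le8\bar Dn\delta$.

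By Freedman's (1975) inequality, a deviation of size $z$ has probability at most $2\exp\{-z^2/(16\bar Dn\delta+8\bar Dz)\}$. Take $z=(\bar Dn\delta)^{1/2}\log n$, which is at most $n\delta$. The probability is then smaller than every power of $1/n$. Also, with $h=(\log n)^{-3}$, moving $y$ by $h/\bar w$ changes $\Phi_{\eta,g}$ by $O((\log n)^{-2})$. The condition on $\Phi_\eta$ in Lemma \ref{lem:design} therefore holds with $\alpha=o(1)$ and
\[
t=(\bar D\delta)^{1/2}\log n+C(\log n)^{-2}.
\]
Splitting pairs according to whether they are $D$-separated gives $\Var(Z_g)\lesssim D\delta+n^2(\log n)^2D^{-q}=o(t^2)$. Moreover, $n^2h^{-2}D^{-q}=n^{-q\varepsilon}(\log n)^6\to0$. Lemma \ref{lem:design} yields $\max_g|Z_g|=O_p(t\log n)$, which proves \eqref{eq:fine}.

\emph{Step 3: parts (i) and (ii).} For (ii), note that $(2q-32)/d\le2/q$. Take $x$ just below $(2q-32)/d$ and combine Steps 1 and 2.

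For (i), the condition $d<q(q-16)$ allows the choice $2/q<x<\min\{3/q,(2q-32)/d\}$. Then \eqref{eq:fine} is $o_p(1)$, so $\sup_f|\G_nf|=O_p(1)$. If $\|f-f'\|_1\le\delta_k$, then $\|l_kf-l_kf'\|_1\le9\delta_k$. For fixed $k$, there are $O(\delta_k^{-2d})$ such differences, and \eqref{eq:coarse} applies to them. Together with \eqref{eq:chain} and \eqref{eq:fine}, this proves equicontinuity.

For the finite-dimensional distributions, let $f^k$ be the lower endpoint of any bracket of level $k$ containing $f$. Applying Lemma \ref{lem:mom}(a) to the terms of $f-f^k=\sum_{j>k}(f^j-f^{j-1})$ gives $\sup_n\Var(\G_n(f-f^k))\lesssim\delta_k^{1/2}$. For fixed $k$ and $f_1,\dots,f_p$, apply \eqref{eq:smooth} to sines and cosines of linear forms. It shows that the characteristic function of $(\G_nf_j^k)_{j\le p}$ is within $o(1)$ of the Gaussian one with the same covariance. Letting $k\to\infty$ gives convergence to the normal law with covariance $\Sigma$. Since $(\F,\|\cdot\|_1)$ is totally bounded, finite-dimensional convergence and equicontinuity imply weak convergence to a tight limit (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7).

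\emph{Step 4: part (iii).} Take $x=5/(2q)$ and $x_0=\min\{x,(q-16)/d\}$. Step 2 still applies, and \eqref{eq:coarse} covers the links of levels up to $x_0\log_2n$. It suffices to show that the remaining links satisfy $\max_g|\G_ng|=O_p(n^{-c})$ for some $c>0$. After halving, these links are admissible and polynomially many. By Lemma \ref{lem:mom}(a), they satisfy $\sum_{i,i'}|\Cov(g(Y_i),g(Y_{i'}))|\lesssim n^{1-x_0/2}$.

Under \eqref{eq:poly}, one may take $s=s_n(\ell)=\lceil\ell^{1/r}\rceil$. I use the ball-growing decomposition (see Linial and Saks, 1993). Start with the pool $\mathcal P=N_n$. Pick $i\in\mathcal P$ and the least $j\ge0$ with
\[
|\mathcal P\cap N_n(i;(j+1)s)|\le2\,|\mathcal P\cap N_n(i;js)| ,
\]
so that $j\le\log_2n$. Make the smaller set a cluster, set aside the rest of the larger set, and delete both from the pool. Continue until the pool is empty. The clusters of this round are pairwise $\ell$-separated and contain at least half of the initial pool. Repeat with the nodes set aside. After $O(\log n)$ rounds, every node lies in a cluster, and each cluster has at most $H\lesssim\ell(\log n)^r$ nodes.

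Fix a round. For its clusters $C$, let $S_C=\sum_{i\in C}\{g(Y_i)-Eg(Y_i)\}$ and $Z_g=n^{-1/2}\sum_CS_C$. The sum $\sum_CS_C^2$ is a star form of degree two and width $H$, with mean $O(n^{1-x_0/2})$. Also $\ell^2(nH)^{1/2}\lessapprox n^{1/2+15/(2q)}$, and this exponent is below one. Lemma \ref{lem:star}(b) therefore gives $c'\in(0,x_0/4)$ such that, with probability $1-O(n^{-5/8})$, $\sum_CS_C^2\le n^{1-2c'}$ for all $g$.

Assign each cluster to $A$ or $B$ by a fair coin. Twice the sum over either set differs from $\sum_CS_C$ by a Rademacher sum of the $S_C$. Apply Hoeffding's inequality and fix a good assignment. Then $Z$ is read from both sets, outside probability $O(n^{-5/8})$, with margin $1/\ell$ and precision $t=2n^{-c'}\log n$. Also $\Var(Z_g)=o(t^2)$. Lemma \ref{lem:read} with $D=\ell$ gives $|Z|_\infty\lesssim t\log n$ with probability $1-O(n^{-5/8})$. Summing over the rounds completes the proof.
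\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and Theorem \ref{thm:many} (ii)}\label{app:lower}

The array is a mixture over a hidden direction. Such mixtures are familiar from statistical query lower bounds (Diakonikolas, Kane, and Stewart, 2017).

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $x>2q/d$ and $\gamma'>\gamma$ such that $z:=x+2\gamma'<2/(q+2)$. Then choose $\varepsilon>0$ with
\begin{equation}\label{eq:room}
q(1+\varepsilon)<xd/2\qquad\text{and}\qquad q(1+\varepsilon)z<2(1-z).
\end{equation}
It suffices to treat large $n$, since the remaining rows can be taken i.i.d.

\emph{Step 1: the network.} Fix an even $k\ge4$ with $\Delta:=k+3\le(k-2)^{1+\varepsilon}$. There is $c>0$ such that, for all large $n$, some $k$-regular graph on $N_n$ has the following property: every set $U$ with $|U|\le cn$ has at least $(k-2)|U|$ nodes within distance one (Hoory, Linial, and Wigderson, 2006, Theorem 4.16). To this graph, add the edges $\{i,\sigma(i)\}$ for a uniformly random permutation $\sigma$, ignoring loops. Then $|N_n(i;s)|\le\Delta^s$.

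Let $|A|=|B|=b\le cn/(\log n)^2$. In the regular graph, at least $cn$ nodes lie within distance $\lceil\log_{k-2}(n/b)\rceil$ of $A$. At least $b(\log n)^2$ nodes lie within distance $\lceil2\log_{k-2}\log n\rceil$ of $B$. The probability that $\sigma$ maps no node of the second set into the first is at most $(1-c)^{b(\log n)^2}$. Since $\sum_{b\ge1}n^{2b}(1-c)^{b(\log n)^2}\to0$, some $\sigma$ links all these pairs. Fix it. Passing to subsets when necessary gives $d_n(A,B)\le\log_{k-2}(n/b)+O(\log\log n)$ for all nonempty $A,B$, where $b=\min\{|A|,|B|\}$. Hence
\begin{equation}\label{eq:graph}
\Delta^{d_n(A,B)}\lessapprox(n/b)^{1+\varepsilon}.
\end{equation}

\emph{Step 2: the array.} Put
\[
M=n^x,\qquad a_n=Mn^{-1/2+\gamma'},\qquad \xi(t)=\frac1M\int_M^{2M}\sin(\lambda t)\,d\lambda .
\]
The function $\xi$ is odd and $|\xi|\le1$. Since $q\ge2$, $a_n\to0$. Let $J$ be uniform on $\mathbb S^d$. Given $J$, let the $Y_i$ be i.i.d.\ with density $1+a_n\xi(J^\top y)$ relative to $P_0=N(0,I_{d+1})$. By the symmetry of $J$, each $Y_i$ has law $P_0$.

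Let $E_0$ denote expectation under $P_0$ and its products. Put $\Gamma(\theta,\theta')=E_0[\xi(\theta^\top Y)\xi(\theta'^\top Y)]$ and $\rho=\theta^\top\theta'$. The Gaussian characteristic function gives
\begin{equation}\label{eq:kernel}
\Gamma(\theta,\theta')=\frac1{2M^2}\int_M^{2M}\!\!\int_M^{2M}e^{-(\lambda-\lambda')^2/2}\big\{e^{-(1-\rho)\lambda\lambda'}-e^{-(1+\rho)\lambda\lambda'}\big\}\,d\lambda\,d\lambda' .
\end{equation}
Since $1\mp\rho=\|\theta\mp\theta'\|^2/2$ and the sphere has dimension $d$, it follows that
\begin{equation}\label{eq:kernel2}
|\Gamma(\theta,\theta')|\le\frac2Me^{-(1-|\rho|)M^2}\qquad\text{and}\qquad\sup_\theta E|\Gamma(\theta,J)|\lesssim M^{-d-1}.
\end{equation}

\emph{Step 3: dependence.} Let $A,B$ be disjoint with $b=|B|\le|A|$, and let $|f|,|g|\le1$. Put $b_0=M/a_n^2=n^{1-z}$.

If $b>b_0$, then \eqref{eq:room} and \eqref{eq:graph} give $\Delta^{qd_n(A,B)}\lesssim b_0^2\le|A||B|$. The covariance of $f(Y_A)$ and $g(Y_B)$ is at most one in absolute value, and so it is $O(|A||B|\Delta^{-qd_n(A,B)})$.

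Suppose instead that $b\le b_0$. By conditional independence, the absolute covariance is at most the standard deviation of $E[g(Y_B)\mid J]$. Let $L_\theta=\prod_{i\in B}\{1+a_n\xi(\theta^\top y_i)\}$. Define $\mathcal T:L^2(P_0^b)\to L^2(\mathbb S^d)$ by $(\mathcal Tg)(\theta)=E_0[g(L_\theta-1)]$, where the sphere carries the law of $J$. The standard deviation is at most $\|\mathcal T\|$. The operator $\mathcal T\mathcal T^*$ has kernel $(1+a_n^2\Gamma)^b-1$. Because $ba_n^2|\Gamma|\le M|\Gamma|\le2$, this kernel is $O(M|\Gamma|)$. Schur's test and \eqref{eq:kernel2} give $\|\mathcal T\|^2\lesssim M^{-d}$. By \eqref{eq:room} and \eqref{eq:graph}, $M^{-d/2}\lesssim\Delta^{-qd_n(A,B)}$.

Thus Assumption \ref{a:psi} holds in the stated stronger form with $\vartheta_{n,s}=\Delta^{-qs}$. Assumption \ref{a:decay} holds with $s_n(D)=\lfloor\log_\Delta D\rfloor+1$.

\emph{Step 4: brackets.} Take a $\delta$-net of $\mathbb S^d$ with $O(\delta^{-d})$ points $\theta_j$, and let $[t]=\min\{1,\max\{0,t\}\}$. If $\|\theta-\theta_j\|\le\delta$, then
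\[
\big[\theta_j^\top y/\delta-\|y\|\big]\le1\{\theta^\top y>0\}\le\big[1+\theta_j^\top y/\delta+\|y\|\big].
\]
The endpoints are $(2/\delta)$-Lipschitz. They differ only where $|\theta_j^\top y|\le\delta(1+\|y\|)$, a set of $P_0$-measure $O(\delta)$. Rescaling $\delta$ verifies Assumption \ref{a:class}.

\emph{Step 5: the empirical process.} For standard normal $V,V'$ with correlation $\rho$,
\[
E[\sin(\lambda V')\mid V]=e^{-\lambda^2(1-\rho^2)/2}\sin(\lambda\rho V),\qquad E[1\{V>0\}\sin(\lambda V)]=\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}}\int_0^\lambda e^{u^2/2}du .
\]
Therefore $P(\theta^\top Y_i>0\mid J)=\frac12+a_n\mu(\theta^\top J)$, where
\[
\mu(\rho)=\frac1{\sqrt{2\pi}\,M}\int_M^{2M}e^{-\lambda^2/2}\int_0^{\lambda\rho}e^{u^2/2}\,du\,d\lambda .
\]
The function $\mu$ is increasing and $|\mu(\rho)|\le Me^{-M^2(1-\rho^2)/2}$. Restricting the inner integral to $[\lambda-1/\lambda,\lambda]$ shows that $\mu(1)\gtrsim1/M$.

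Given $J$, the value of $\G_n$ at $\theta=J$ has mean $\sqrt n\,a_n\mu(1)\gtrsim n^{\gamma'}$ and variance at most one. It therefore exceeds $n^\gamma$ with probability tending to one. For fixed $\theta$, on the other hand, $|\theta^\top J|<1$ almost surely, and so $\sqrt n\,a_n\mu(\theta^\top J)\to0$. Since $a_n\to0$, Lindeberg's theorem, applied conditionally on $J$, gives the same finite-dimensional limits as under $P_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many} (ii)]
Use the same construction, with $x$ so close to $2q/d$ that $xd<\nu$. Take a $(1/M)$-net of $\mathbb S^d$ with $p\lesssim M^d$ points $\theta_j$, and let $g_j(y)=\xi(\theta_j^\top y)$. Then $\Lip(g_j)\le2M\le n^{3/q}$, $Eg_j(Y_i)=0$ and $E[g_j(Y_i)\mid J]=a_n\Gamma(\theta_j,J)$. By \eqref{eq:kernel2}, $\Var(\G_ng_j)\lesssim1+n^{2\gamma'}M^{-d}\lesssim1$, so $\max_jZ_j=O_p(\sqrt{\log n})$. For the $\theta_j$ nearest to $J$, one has $(1-\rho)\lambda\lambda'\le2$ in \eqref{eq:kernel}, and hence $\Gamma(\theta_j,J)\gtrsim1/M$. Given $J$, that coordinate has mean $\gtrsim n^{\gamma'}$ and variance at most one.
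\end{proof}

\subsection{Proofs of Corollaries \ref{cor:m}--\ref{cor:gmm} and Proposition \ref{prop:hac}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:m}]
Part (i) follows from $\mathrm{Reg}_n\le2n^{-1/2}\sup_\theta|\G_nf(\cdot,\theta)|+1/n$.

For (ii), let $e_1$ be the first basis vector and take $\zeta_n(\theta)=10n^{-1/2+\gamma}e_1^\top\theta$, so that $\bar Q_n=\frac12+\zeta_n$. Given $J$, the data are i.i.d. The distribution-free $n^{-1/2}$ bound for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
\[
Q_n(\theta)=\tfrac12+a_n\mu(\theta^\top J)+O_p(n^{-1/2+\gamma})\quad\text{uniformly in }\theta .
\]
Now $a_n\mu(1)\gtrsim n^{-1/2+\gamma'}$, while $\mu(1/2)$ is smaller than every power of $1/n$. Hence $\hat\theta_M^\top J>1/2$ with probability tending to one. If also $e_1^\top J\le0$, which has probability $1/2$, then $e_1^\top\hat\theta_M<\sqrt3/2<0.9$. The regret then exceeds $n^{-1/2+\gamma}$.
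\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gmm}]
By Theorem \ref{thm:upper} and $\|\cdot\|_1$-continuity, $\sqrt n(\bar f_n-E\bar f_n)$ is stochastically equicontinuous on $\Theta$ and converges weakly to $\G$, which has continuous paths. In (i), $n\bar f_n^\top W_n\bar f_n$ therefore converges weakly to $(\G+m)^\top W(\G+m)$. Approximate minimizers over a compact set converge in law when the limit process is continuous and has a unique minimizer (van der Vaart and Wellner, 1996, Theorem 3.2.2). In (ii), uniform convergence and identification give consistency. Consistency, stochastic equicontinuity, asymptotic normality at $\theta_0$, and the stated conditions on $E\bar f_n$ are the hypotheses of Newey and McFadden (1994, Theorem 7.2), which gives the limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hac}]
Take brackets of size $\delta=K/\ell$, whose endpoints are admissible. By Lemma \ref{lem:star}(b) in degree one, with probability tending to one the sample mean of every endpoint is within $\delta$ of its expectation. On this event, replace each $f-\bar f$ in $\hat\Sigma_n$ by $l-El(Y_i)$, where $l$ is the lower endpoint for $f$. This changes $\hat\Sigma_n$ by $O(\kappa_nD_n\delta)=o(1)$.

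The resulting quantity is $1/n$ times a star form of degree two and width $\kappa_nD_n$. By Lemma \ref{lem:star}(b), it is uniformly within $O_p(n^{\varepsilon+7/q-1/2})=o_p(1)$ of its mean. That mean is within $O(D_n\delta)$ of $n^{-1}\sum_i\sum_{i'\in V_{D_n}(i)}\Cov(f(Y_i),f'(Y_{i'}))$.

It remains to bound the omitted covariances. For a $D$-separated pair, \eqref{eq:cov} and brackets of size $D^{-q/3}$ give $|\Cov(f(Y_i),f'(Y_{i'}))|\lesssim D^{-q/3}$. Every omitted pair is $D_n$-separated. If it is also $D$-separated, its covariance is thus $O(D_n^{-q/6}D^{-q/6})$. The counting argument of Lemma \ref{lem:mom}(a) bounds the omitted part by $O(D_n^{-q/6})=o(1)$.
\end{proof}

\end{document}
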